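# Elicitability of tail risk measures beyond general thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail risk measure applies a generating risk measure to the losses that exceed a quantile, and under mild conditions it is elicitable jointly with that quantile. This paper asks which other functionals can take the place of the quantile. We answer the question for thresholds with a smooth expected identification function. For generators such as expectiles and quantiles, joint elicitability holds if and only if the threshold is a *budget quantile*, at which the expected cost of the exceedances equals an expected budget. For the mean and other ratios of expectations, the admissible class is strictly larger, and we determine it as well. Both characterizations come with explicit scores, and neither assumes any smoothness of the score. As consequences, Value-at-Risk is the only shortfall risk measure that can serve as the threshold of a tail expectile, and the conditional tail expectation beyond the mean or an expectile is not jointly elicitable with its threshold.

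**Key-words:** Tail risk measures, elicitability, thresholds, Osband's principle, weighted scores

**MSC Classification:** 91G70; 62C05; 62P05

## 1 Introduction

Measuring tail risk involves two choices: where the tail begins, and how the losses in it are summarized. In the framework of Liu and Wang (2021), the tail begins at a quantile and is summarized by a risk measure called the generator. Expected Shortfall (ES), for instance, is generated by the mean. Fissler and Ziegel (2016) showed that ES is elicitable together with Value-at-Risk (VaR), so that competing forecasts of the pair can be ranked by a score. Fissler, Liu, Wang and Wei (2024), henceforth FLWW, extended this to all generators with a suitably monotone score.

These results keep the first choice fixed. Yet the tail may also begin at an expectile (Taylor, 2008; Daouia et al., 2020), at a Lambda quantile (Frittelli et al., 2014; Bellini and Liebrich, 2026), or at the level above which a given share of the expected loss lies. Scores that focus on the region beyond a *constant* threshold are well understood (Holzmann and Klar, 2017). The scores of FLWW let the threshold move with a quantile forecast. This raises the question: *for which thresholds is the risk beyond the threshold jointly elicitable with it?*

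Theorems 4.3 and 4.6 give the answer. For generators of *higher rank*, which include quantiles and asymmetric expectiles, the threshold $v$ must solve an equation

$$\mathbb E\big[c(Y)\mathbb 1_{\{Y>v\}}\big]=\mathbb E[w(Y)]$$

with a positive cost function $c$. Conversely, every such threshold works for every regular generator. Ratios of expectations admit more thresholds: the cost may also contain the numerator and denominator functions, with coefficients depending on $v$. The corresponding scores require a new construction, based on a linear differential equation for a $2\times2$ matrix. For no regular generator can the threshold be a shortfall risk measure with a continuous loss function.

The necessity proofs rest on Osband's principle and the symmetry of second derivatives (Osband, 1985; Fissler and Ziegel, 2016). Fissler and Hoga (2024) used these tools to show that CoVaR and related measures are not elicitable with VaR, and FLWW used them to describe the scores for a quantile threshold. Those arguments assume twice differentiable expected scores. We avoid this assumption by combining the envelope theorem (see Milgrom and Segal, 2002) with distributional derivatives. Jia (2026) removes smoothness by a different convex-analytic method in a study of central moments.

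Sections 2 and 3 introduce thresholds, generators and scores. Section 4 contains the main results and their special cases, and Section 5 concludes. The proof of the necessary conditions occupies three appendices.

## 2 Preliminaries

### 2.1 Notation

Losses take values in an open interval $I\subseteq\mathbb R$. Smooth means infinitely differentiable, and $\mathcal D$ is the space of smooth functions with compact support in $I$. We write $\phi[g]=\int_I\phi(y)g(y)\,\mathrm dy$ and $\delta_v[g]=g(v)$. Locally integrable functions and point masses are thus linear functionals on $\mathcal D$.

Throughout, $\mathcal M$ is a nonempty class of distributions on $I$ with positive smooth densities. We identify a distribution with its density and with all positive multiples of that density. We assume that $\mathcal M$ is *open*: for $f\in\mathcal M$ and $e_1,\dots,e_n\in\mathcal D$, we have $f+\sum_i\theta_ie_i\in\mathcal M$ for all sufficiently small $\theta\in\mathbb R^n$. Examples are the positive Schwartz densities on $\mathbb R$, and the positive smooth densities with a given finite moment. A negative result on $\mathcal M$ carries over to every larger class.

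### 2.2 Thresholds

**Definition 2.1.** A functional $T\colon\mathcal M\to I$ is a *regular threshold* if $J=T(\mathcal M)$ is an open interval and there are $\mathcal M$-integrable functions $\psi_v=\psi(v,\cdot)$, $v\in J$, such that:

- **(T1)** for $f\in\mathcal M$, the map $v\mapsto\psi_v[f]$ is smooth and has the sign of $T(f)-v$;
- **(T2)** $\psi_v$ does not vanish almost everywhere on $I\cap(-\infty,v)$.

The sign condition says that $\psi$ is an oriented identification function. For continuous real-valued functionals, having one is essentially equivalent to elicitability (Steinwart et al., 2014). The function $\psi$ itself may have jumps and kinks. By openness, $v\mapsto\psi_v[e]$ is smooth for $e\in\mathcal D$, and we denote its derivative by $\psi'_v[e]$.

The $p$-quantile corresponds to $\psi(v,y)=\mathbb 1_{\{y>v\}}-(1-p)$. A shortfall risk measure (see Weber, 2006) corresponds to $\psi(v,y)=\ell(y-v)$, with $\ell$ non-decreasing and taking both signs. On the Schwartz densities, every such $\ell$ of polynomial growth gives a regular threshold.

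### 2.3 Tail distributions and generators

Let $f^{>v}$ be the conditional distribution of $Y\sim f$ given $Y>v$. A generator is an $I$-valued functional $\rho^*$ on these conditional distributions. The *tail risk measure beyond $T$* is

$$\rho(f)=\rho^*\big(f^{>T(f)}\big).$$

For a quantile $T$, this is the definition of Liu and Wang (2021).

**Definition 2.2.** A generator $\rho^*$ is *regular* if there is a function $V^*\colon I\times I\to\mathbb R$ with the following properties, where $\chi_{v,x}(y)=\mathbb 1_{\{y>v\}}V^*(x,y)$.

- **(G1)** There are smooth functions $V^\pm$ on $I\times I$ with $V^*(x,y)=V^+(x,y)>0$ for $y>x$ and $V^*(x,y)=V^-(x,y)<0$ for $y<x$.
- **(G2)** For compact $C\subset I$, the function $\sup_{x\in C}|V^*(x,\cdot)|$ is $\mathcal M$-integrable. For $f\in\mathcal M$, the number $\chi_{v,x}[f]$ has the sign of $\rho^*(f^{>v})-x$, and it is smooth in $(v,x)$ on $\{v<x\}$.

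These conditions imply $\rho>T$. We distinguish two types of regular generators.

**Definition 2.3.**

(i) $\rho^*$ is a *ratio generator* if $V^*(x,y)=u(y)-k(x)t(y)$, where $u,t$ are smooth, $t>0$, and $k=u/t$ is strictly increasing. Then $\rho^*(g)=k^{-1}(u[g]/t[g])$.

(ii) $\rho^*$ has *higher rank* if, for every $v\in I$ and every nonempty open interval $U\subseteq I\cap(v,\infty)$, the functions $\chi_{v,x}$, $x\in U$, span a space of dimension at least three.

**Example 2.4.** The mean, the entropic risk measure and the Esscher premium are ratio generators. Quantiles have higher rank, and so do $\tau$-expectiles with $\tau\ne1/2$. Indeed, $\chi_{v,x}$ then has a jump or a kink at $x$, so these functions are linearly independent.

## 3 Elicitability and identifiability

From now on, $T$ is a regular threshold and $\rho^*$ is a regular generator. Let $\mathsf A=\{(T(f),\rho(f)):f\in\mathcal M\}$.

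**Definition 3.1.** A *score* is a Borel function $S\colon\mathsf A\times I\to\mathbb R$ such that $S_{v,x}=S(v,x,\cdot)$ is $\mathcal M$-integrable. It is *strictly consistent* if, for every $f\in\mathcal M$, the pair $(T(f),\rho(f))$ is the unique minimizer of $(v,x)\mapsto S_{v,x}[f]$. If such a score exists, $(T,\rho)$ is *elicitable*.

The scores constructed below are strictly consistent even on the larger action domain $J\times I$.

Identifiability places no restriction on the threshold. By (T1) and (G2),

$$(T(f),\rho(f))=(v,x)\quad\Longleftrightarrow\quad\psi_v[f]=\chi_{v,x}[f]=0.\tag{3.1}$$

Moreover, for fixed $x_0\in I$ and any continuous $h>0$, the score

$$S^*(x,y)=-\int_{x_0}^xh(z)V^*(z,y)\,\mathrm dz\tag{3.2}$$

is strictly consistent for $\rho^*$, by (G2) and Fubini's theorem. Hence $\mathbb 1_{\{y>v\}}S^*(x,y)$ elicits $\rho$ on the level set $\{T=v\}$. Only the joint elicitability of the pair is at issue.

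## 4 Elicitability results

### 4.1 Budget quantiles

The first result shows that elicitability forces $\psi$ to solve a differential equation. For a ratio generator, write

$$m(y)=(u(y),t(y))^\top,\qquad\omega_v(y)=\mathbb 1_{\{y>v\}}m(y).$$

**Proposition 4.1.** *Suppose that $(T,\rho)$ is elicitable.*

*(i) For a dense set of $v\in J$, there is $j\neq0$ such that $\psi'_v+j\delta_v$ is given by a locally integrable function near $v$.*

*(ii) If $\rho^*$ has higher rank, there are smooth $\lambda,j\colon J\to\mathbb R$, with $j$ nowhere zero, such that*

$$\psi'_v=\lambda(v)\psi_v-j(v)\delta_v,\qquad v\in J.\tag{4.1}$$

*(iii) If $\rho^*$ is a ratio generator, there are smooth $\lambda,j\colon J\to\mathbb R$ and $q\colon J\to\mathbb R^2$, with $j$ nowhere zero, such that*

$$\psi'_v=\lambda(v)\psi_v-j(v)\delta_v+q(v)^\top\omega_v,\qquad v\in J.\tag{4.2}$$

The proof is in Appendix C. Multiplying $\psi_v$ by $\exp(-\int^v\lambda)$ preserves (T1) and (T2), so one may normalize $\lambda=0$.

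**Definition 4.2.** $T$ is a *budget quantile* if there are $c,w\colon I\to\mathbb R$, with $c$ smooth and positive on $J$, such that each $\psi_v$ is almost everywhere a positive multiple of

$$\mathbb 1_{\{y>v\}}c(y)-w(y).\tag{4.3}$$

For a budget quantile, we take $\psi$ to be (4.3). We fix a reference point $\bar v\in J$.

**Theorem 4.3.**

*(i) Let $T$ be a budget quantile, and let $S^*$ be an $\mathcal M$-integrable, strictly consistent score for $\rho^*$. Suppose that $g\colon J\to\mathbb R$ is continuous and that $K(x,y)=S^*(x,y)/c(y)+g(y)$ is strictly increasing in $y\in J$ for every $x$. Then*

$$S(v,x,y)=\mathbb 1_{\{y>v\}}S^*(x,y)-K(x,v)\psi(v,y)+\big(\mathbb 1_{\{y>v\}}-\mathbb 1_{\{y>\bar v\}}\big)c(y)g(y)\tag{4.4}$$

*is strictly consistent for $(T,\rho)$.*

*(ii) If $T$ is a budget quantile, then $(T,\rho)$ is elicitable for every regular generator.*

*(iii) If $\rho^*$ has higher rank, then $(T,\rho)$ is elicitable if and only if $T$ is a budget quantile.*

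*Proof.* (i) Let $f\in\mathcal M$ and $v^*=T(f)$. Since $\psi_{v^*}[f]=0$, we have $\psi_v[f]=-\int_{v^*}^vc(y)f(y)\,\mathrm dy$. Therefore

$$S_{v,x}[f]-S_{v^*,x}[f]=\int_{v^*}^v\big(K(x,v)-K(x,y)\big)c(y)f(y)\,\mathrm dy,$$

which is positive for $v\neq v^*$. Up to a term free of $x$, the quantity $S_{v^*,x}[f]$ is a positive multiple of the expectation of $S^*(x,\cdot)$ under $f^{>v^*}$. It is thus uniquely minimized at $x=\rho(f)$.

(ii) We choose $h$ in (3.2) so that (i) applies. Let $J_n$ and $I_n$ be increasing compact intervals exhausting $J$ and $I$. Put

$$C_n(z)=\max_\pm\max_{y\in J_n}\big|\partial_y\big(V^\pm(z,y)/c(y)\big)\big|.$$

Choose a continuous $h>0$ with $\int_{I_{n+1}\setminus I_n}hC_n\le2^{-n}$ for all $n$. As $C_n$ is continuous and increases with $n$, every integral $\int_IhC_n$ is finite. On $J_n$, the function $S^*(x,\cdot)/c$ is Lipschitz with constant at most

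$$\int_IhC_n+\max_{y\in J_n}\frac{h(y)\,|V^+(y,y)-V^-(y,y)|}{c(y)},$$

which does not depend on $x$. Hence $K(x,\cdot)$ is strictly increasing for all $x$ once $g'$ is large enough on each $J_n$.

(iii) Sufficiency is (ii). For necessity, use (4.1) with $\lambda=0$. Set $c=j$ on $J$ and $c=0$ elsewhere, and choose $w$ so that (4.3) equals $\psi_v$ at $v=\bar v$. When applied to $e\in\mathcal D$, both (4.3) and $\psi_v$ have $v$-derivative $-j(v)e(v)$. So they agree almost everywhere for each $v$. Finally, $\frac{\mathrm d}{\mathrm dv}\psi_v[f]=-c(v)f(v)$ is non-positive at $v=T(f)$ by (T1). Since $c$ has no zeros on $J$, it is positive there. ∎

**Example 4.4.** The following thresholds are budget quantiles.

(a) On $I=(0,\infty)$, take $c(y)=y$ and $w(y)=(1-p)y$. This is the *Lorenz threshold*, whose exceedances carry the share $1-p$ of the expected loss.

(b) On $I=(0,\infty)$, take $c(y)=y$ and $w=\pi>0$, for distributions with mean above $\pi$. This is the franchise deductible that the net premium $\pi$ buys.

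(c) On $I=\mathbb R$, take $c=1$ and $w=\mathbb 1_{(-\infty,z]}$. The upper tail is then as likely as the event $\{Y\le z\}$.

**Remark 4.5.** For $c=1$, $w=1-p$ and $g=0$, the score (4.4) is that of Theorem 5.3 in FLWW, and the proof of (i) generalizes theirs. When $w$ is a multiple of $c$, part (i) can also be obtained from their theorem and the reweighting result of Gneiting (2011, Theorem 5). The choice of a rapidly decaying $h$ in (ii) extends the device they use for expectiles.

### 4.2 Ratio generators

The extra term in (4.2) leads to additional admissible thresholds.

**Theorem 4.6.** *Let $\rho^*$ be a ratio generator. Then $(T,\rho)$ is elicitable if and only if there are $c,w\colon I\to\mathbb R$ and $\alpha,\beta\colon J\to\mathbb R$, with $c,\alpha,\beta$ smooth on $J$, such that each $\psi_v$ is almost everywhere a positive multiple of*

$$\mathbb 1_{\{y>v\}}\big(c(y)+\alpha(v)u(y)+\beta(v)t(y)\big)-w(y),\tag{4.5}$$

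*and the jump $j(v)=c(v)+\alpha(v)u(v)+\beta(v)t(v)$ is nowhere zero on $J$.*

*In this case, take $\psi$ to be (4.5), and put $q=(\alpha',\beta')^\top$ and $n=m/j$. Let $B$ be an invertible $2\times2$ matrix solution of $B'=B\,n\,q^\top$ on $J$, and define*

$$W(v,y)=\omega_v(y)-n(v)\psi(v,y),\qquad\mu=-B\big(n'+(q^\top n)\,n\big),\qquad\theta(v,x)=\frac{B(v)(k(x),1)^\top}{|B(v)(k(x),1)^\top|}.$$

*Then a strictly consistent score is*

$$S(v,x,y)=-\theta(v,x)^\top B(v)W(v,y)-\int_{\bar v}^v\big(1+|\mu(s)|\big)\psi(s,y)\,\mathrm ds.\tag{4.6}$$

*Proof.* For necessity, use (4.2) with $\lambda=0$. Let $(\alpha,\beta)^\top$ be an antiderivative of $q$. Set $c=j-\alpha u-\beta t$ on $J$ and $c=0$ elsewhere, and choose $w$ so that (4.5) equals $\psi_v$ at $v=\bar v$. As functionals on $\mathcal D$, both have derivative $-j(v)\delta_v+q(v)^\top\omega_v$. So they agree for all $v$.

For sufficiency, note first that $B$ exists and stays invertible, because its equation is linear. Fix $y$. If $y\in J$, then as $v$ increases through $y$, the function $\psi$ jumps by $-j(y)$ and $\omega$ jumps by $-m(y)$. Hence $W(\cdot,y)$ is continuous. For $v\ne y$,

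$$\partial_v\psi=q^\top\omega=q^\top W+(q^\top n)\psi,\qquad\partial_vW=-n\,q^\top W-\big(n'+(q^\top n)n\big)\psi.$$

The equation for $B$ now gives

$$\partial_v\big(B(v)W(v,y)\big)=\mu(v)\psi(v,y).\tag{4.7}$$

For a unit vector $\theta\in\mathbb R^2$, let $\tilde S_{v,\theta}$ denote (4.6) with $\theta$ in place of $\theta(v,x)$. Let $f\in\mathcal M$ and $v^*=T(f)$. Fubini's theorem applies on compact ranges of $s$, since there $|\psi_s-\psi_{\bar v}|$ is bounded by a multiple of $1+|u|+t$. By (4.7),

$$\tilde S_{v,\theta}[f]-\tilde S_{v^*,\theta}[f]=-\int_{v^*}^v\big(1+|\mu(s)|+\theta^\top\mu(s)\big)\psi_s[f]\,\mathrm ds.$$

By (T1), this is positive for $v\neq v^*$, whatever $\theta$ is.

At $v^*$, we have $W(v^*,\cdot)[f]=\omega_{v^*}[f]$, which is a positive multiple of $(k(\rho(f)),1)^\top$. By the Cauchy–Schwarz inequality, $\tilde S_{v^*,\theta}[f]$ is uniquely minimized at $\theta=\theta(v^*,\rho(f))$. Since $x\mapsto\theta(v^*,x)$ is injective, the claim follows. ∎

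The vector $W$ contains the correction term of FLWW. The matrix $B$ compensates for the dependence of the cost on $v$. The first term of (4.6) has the form of the spherical score (see Gneiting and Raftery, 2007).

### 4.3 Special cases and discussions

For shortfall risk measures, the two theorems yield a short list.

**Corollary 4.7.** *Let $I=\mathbb R$ and $\psi(v,y)=\ell(y-v)$ with $\ell$ non-decreasing.*

*(i) If $\ell$ is continuous at $0$, in particular if it is convex, then there is no regular generator for which $(T,\rho)$ is elicitable.*

*(ii) If $\rho^*$ has higher rank, then $(T,\rho)$ is elicitable if and only if $T=\mathrm{VaR}_p$ for some $p\in(0,1)$.*

*(iii) If $\rho^*$ is the mean, then $(T,\rho)$ is elicitable if and only if $\ell$ jumps at $0$ and, for some constants,*

$$\ell(s)=-ae^{\kappa s}\quad(s<0),\qquad\ell(s)=\begin{cases}a_0+a_1s+a_2e^{\kappa s},&\kappa\neq0,\\a_0+a_1s+a_2s^2,&\kappa=0,\end{cases}\quad(s>0).$$

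*Proof.* Here $\psi'_v[e]=-\int e(v+s)\,\mathrm d\ell(s)$. By Proposition 4.1 (i), elicitability requires $\mathrm d\ell$ to have an atom at $0$, which proves (i).

For (ii), equation (4.1) at a single $v$ reads $\ell'=\kappa\ell+j\delta_0$. Thus $\ell(s)=e^{\kappa s}(-a+j\mathbb 1_{\{s>0\}})$ for $s\neq 0$. Since $\ell$ is non-decreasing and takes both signs, $0<a<j$. Monotonicity on the two half-lines then gives $\kappa\le0$ and $\kappa\ge0$, so $T$ is a quantile. The converse is Theorem 4.3 (ii).

For (iii), equation (4.2) reads $\ell'=\kappa\ell+j\delta_0+\mathbb 1_{\{s>0\}}(b_0+b_1s)$ with $j\neq0$. Its solutions are as listed. Conversely, for the listed functions, $e^{\kappa v}\ell(y-v)$ has the form (4.5) with $u(y)=y$, $t=1$ and a nonzero jump. ∎

Part (i) covers the mean, expectiles, the entropic risk measure, and the stop-loss retention defined by $\mathbb E[(Y-v)_+]=\pi$. By (3.1), each of these gives pairs that are identifiable but not elicitable.

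**Example 4.8.** Let $\Lambda\colon\mathbb R\to(0,1)$ be smooth, non-increasing and non-constant on $J$. The Lambda quantile has

$$\psi(v,y)=\mathbb 1_{\{y>v\}}-1+\Lambda(v).$$

Division by $1-\Lambda(v)$ gives the form (4.5) whenever $t=1$. So the tail mean and the tail entropic risk measure are elicitable with this threshold. For the tail mean, this also follows from the result on Bayes risks of Frongillo and Kash (2021).

On the other hand, $\psi'_v=\Lambda'(v)-\delta_v$ violates (4.1) wherever $\Lambda'(v)\neq0$. Hence tail quantiles and asymmetric tail expectiles are not elicitable with this threshold.

**Example 4.9.** Let $\ell(s)=\mathbb 1_{\{s>0\}}(1+s^2)-b$ with $b>0$, let $\rho^*$ be the mean, and assume finite third moments. Put $d=y-v$ and $\xi=x-v$.

One may choose $B$ so that $BW$ is the vector $(b-d_+^2,\sqrt2\,d_+)^\top$ rotated by the angle $\sqrt2\,v$. Then $|\mu|=\sqrt2$. Up to a function of $y$, the score (4.6) becomes

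$$S(v,x,y)=\frac{d_+^2-2\xi d_+-b}{\sqrt{1+2\xi^2}}+(1+\sqrt2)\Big(d_++\frac{d_+^3}3-bd\Big).$$

This is a translation invariant, strictly consistent score for the threshold and the conditional tail expectation beyond it.

The table summarizes when $(T,\rho)$ is elicitable. Its first row is known from Fissler and Ziegel (2016) and FLWW.

| Threshold | Mean as generator | Quantile or asymmetric expectile as generator |
|---|---|---|
| VaR | yes | yes |
| Budget quantiles of Example 4.4 | yes | yes |
| Lambda quantile of Example 4.8 | yes | no |
| Shortfall of Example 4.9 | yes | no |
| Mean, expectile, entropic, stop-loss | no | no |

## 5 Concluding remarks

The quantile owes its role in the elicitation of tail risk to a jump. Moving the threshold moves probability mass into or out of the tail, and the resulting term can only be cancelled by a jump of the threshold's identification function at the same place. For generators of higher rank, this jump must be the only way in which the identification function changes with $v$, up to scaling. Ratio generators leave two further degrees of freedom. The results for left tails follow by reflection.

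Three questions lie outside our results. First, we assume that the threshold is identifiable on its own and has a smooth expected identification function. This excludes the mean plus a multiple of the standard deviation, and also a quantile floored at a constant. Second, a regular generator may be neither a ratio generator nor of higher rank. For such generators we have Theorem 4.3 (ii), Proposition 4.1 (i) and Corollary 4.7 (i), but no characterization. Third, the negative results concern the pair $(T,\rho)$, and do not decide whether further auxiliary forecasts restore elicitability.

## Appendices

### A Families of linear functionals

Write $\gamma=(v,x)$, where $v\in J$, $x\in I$ and $v<x$. For $e\in\mathcal D$, put $\chi'_\gamma[e]=\partial_x(\chi_\gamma[e])$. The functionals $\psi_v,\psi'_v,\delta_v,\chi_\gamma,\chi'_\gamma$ are *smooth*, meaning that their values at each $e\in\mathcal D$ are smooth in $\gamma$. Also,

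$$\partial_v(\chi_\gamma[e])=-V^*(x,v)e(v),\qquad V^*(x,v)\neq0.\tag{A.1}$$

A *test family* is a finite sum $e_\gamma=\sum_i\xi_i(\gamma)e_i$ with $e_i\in\mathcal D$ and smooth $\xi_i$. We use three facts.

**(F1)** On functions supported in $(-\infty,x)$, the functionals $\chi_\gamma$ and $\chi'_\gamma$ are given by $\mathbb 1_{\{y>v\}}V^-(x,y)$ and $\mathbb 1_{\{y>v\}}\partial_xV^-(x,y)$. In particular, $\delta_v$ is not a linear combination of $\psi_v,\chi_\gamma,\chi'_\gamma$.

**(F2)** If finitely many smooth functionals are linearly independent at a point, then they are independent near that point and have a dual basis of test families there. To see this, choose elements of $\mathcal D$ on which their matrix is invertible, and invert it.

**(F3)** Fix $v$ and a subspace $\mathcal E\subseteq\mathcal D$. Suppose that $\chi_{v,x}$ and $\chi'_{v,x}$ are linearly dependent on $\mathcal E$ for all $x$ in an open interval. Then, for $x$ in some open subinterval, the restrictions of $\chi_{v,x}$ to $\mathcal E$ are multiples of one functional.

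To prove (F3), assume that not all restrictions vanish. Choose $e_0\in\mathcal E$ and a subinterval on which $\chi_{v,x}[e_0]\neq0$. For every $e\in\mathcal E$, dependence shows that $\chi_{v,x}[e]/\chi_{v,x}[e_0]$ has zero derivative there.

### B Osband's principle for arbitrary scores

Let $S$ be strictly consistent. Fix $f_0\in\mathcal M$, and let $\gamma_0=(v_0,x_0)=(T(f_0),\rho(f_0))$.

By (T2), there is $e_1\in\mathcal D$ supported in $(-\infty,v_0)$ with $\psi_{v_0}[e_1]\neq0$. Choose $e_2\in\mathcal D$ with $\chi_{\gamma_0}[e_2]\neq0$. For $\gamma$ near $\gamma_0$, we have $\chi_\gamma[e_1]=0$, and we define

$$E_1=\frac{e_1}{\psi_v[e_1]},\qquad\tilde e=e_2-\psi_v[e_2]E_1,\qquad E_2=\frac{\tilde e}{\chi_\gamma[e_2]},\qquad P_\gamma g=g-\psi_v[g]E_1-\chi_\gamma[g]E_2.$$

The families $E_1,E_2$ are dual to $\psi_v,\chi_\gamma$, so both functionals annihilate $P_\gamma g$. Note that $E_1$ and $\tilde e$ depend only on $v$.

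Put $f_\gamma=P_\gamma f_0$, so that $f_{\gamma_0}=f_0$. By openness, there is a small open rectangle $R\ni\gamma_0$ with $f_\gamma\in\mathcal M$ for all $\gamma$ in its closure $\bar R$. By (3.1), $(T,\rho)(f_\gamma)=\gamma$. Define

$$H(g)=\min_{\gamma\in\mathsf A}S_\gamma[g],\qquad A(\gamma)=S_\gamma[E_1],\qquad\sigma(\gamma)=S_\gamma[\tilde e],\qquad r(\gamma)=\frac{\chi_\gamma[f_0]}{\chi_\gamma[e_2]}.$$

**Lemma B.1.** *The following statements hold on $R$.*

*(i) For every $v$, the functions $r(v,\cdot)$ and $\sigma(v,\cdot)$ are injective.*

*(ii) The functions $A$ and $\sigma$ are bounded, and $\gamma\mapsto H(f_\gamma)$ is locally Lipschitz. For every $v$, we have $\partial_xH(f_\gamma)=-\sigma\,\partial_xr$ for almost every $x$.*

*(iii) There are distributions $D_1,D_2,D_3$ on $R$ such that, for every test family $e$,*

$$\frac{V^*(x,v)}{\chi_\gamma[e_2]}\,\delta_v[e]\,\partial_x\sigma=\psi'_v[e]\,\partial_xA+\psi_v[e]D_1+\chi_\gamma[e]D_2+\chi'_\gamma[e]D_3\tag{B.1}$$

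*in the sense of distributions.*

*Proof.* (i) We have $f_\gamma=f_0-\psi_v[f_0]E_1-r(\gamma)\tilde e$. For $x\neq x'$, strict consistency gives

$$0<(S_{v,x'}-S_{v,x})[f_{v,x}-f_{v,x'}]=\big(r(v,x')-r(v,x)\big)\big(\sigma(v,x')-\sigma(v,x)\big).$$

(ii) Fix $e\in\mathcal D$ and let $X=\operatorname{span}(f_0,e_1,e_2,e)$. By openness, $\Omega=X\cap\mathcal M$ is open in $X$. On $\Omega$, the function $H$ is a finite minimum of linear functions, so it is locally concave and locally Lipschitz. The functional $S_\gamma$ is a supergradient of $H$ at $f_\gamma$, and $\{f_\gamma:\gamma\in\bar R\}$ is a compact subset of $\Omega$. Hence $\gamma\mapsto S_\gamma[g]$ is bounded on $R$ for every $g\in X$.

Let $g$ be $f_0$ or $f_0+\varepsilon e$, with $\varepsilon>0$ so small that $g_\gamma=P_\gamma g$ lies in $\Omega$ for all $\gamma\in\bar R$. By (3.1), $H(g_\gamma)=S_\gamma[g_\gamma]$. This function of $\gamma$ is locally Lipschitz. It lies below the smooth function $\gamma\mapsto S_{\gamma'}[g_\gamma]$ and touches it at $\gamma'$. Therefore, for $\partial\in\{\partial_v,\partial_x\}$,

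$$\partial H(g_\gamma)=S_\gamma[\partial g_\gamma]\tag{B.2}$$

wherever the left side exists. Taking $g=f_0$ and using $\partial_xf_\gamma=-\tilde e\,\partial_xr$ proves (ii).

(iii) For a smooth $X$-valued map $\sum_i\xi_i(\gamma)g_i$, define the distribution

$$(\partial S)\Big[\sum_i\xi_ig_i\Big]=\sum_i\xi_i\,\partial\big(S_\gamma[g_i]\big).$$

The product rule gives $\partial(S_\gamma[g_\gamma])=(\partial S)[g_\gamma]+S_\gamma[\partial g_\gamma]$. The almost-everywhere derivative of a locally Lipschitz function is its distributional derivative. So (B.2) yields $(\partial S)[g_\gamma]=0$. Subtracting this identity for the two choices of $g$ gives $(\partial S)[P_\gamma e]=0$, that is,

$$\partial_v\big(S_\gamma[e]\big)=\psi_v[e]a_1+\chi_\gamma[e]b_1,\qquad\partial_x\big(S_\gamma[e]\big)=\psi_v[e]a_2+\chi_\gamma[e]b_2.$$

Here the coefficients

$$a_1=(\partial_vS)[E_1],\qquad b_1=(\partial_vS)[E_2],\qquad a_2=\partial_xA,\qquad b_2=\frac{\partial_x\sigma}{\chi_\gamma[e_2]}$$

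do not depend on $e$.

Mixed derivatives of a distribution commute. Equating them and using (A.1) gives (B.1) for each fixed $e$, with

$$D_1=\partial_va_2-\partial_xa_1,\qquad D_2=\partial_vb_2-\partial_xb_1,\qquad D_3=-b_1.$$

Multiplying by smooth functions and summing extends (B.1) to test families. ∎

### C Proof of Proposition 4.1

*Step 1: a linear relation.* Let $v_0\in J$, choose $f_0$ with $T(f_0)=v_0$, and take $R$ as in Appendix B, arbitrarily small. Consider the rank of the four functionals $\psi_v,\psi'_v,\chi_\gamma,\chi'_\gamma$, and choose a point of $R$ at which it is maximal. By (F2), on an open rectangle $O\times U\subseteq R$ around that point, a fixed subfamily is a basis of their span.

Suppose that $\delta_v$ lies outside this span at some point of $O\times U$. By (F2), near that point there is a test family $e$ with $\delta_v[e]=1$ that is annihilated by all four functionals. Then (B.1) gives $\partial_x\sigma=0$ on a rectangle. Thus $\sigma(v,\cdot)$ is almost everywhere constant there for almost every $v$, contradicting Lemma B.1 (i).

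Hence $\delta_v$ lies in the span. By (F1), the coefficient of $\psi'_v$ is nonzero. At each $\gamma\in O\times U$, we can therefore write

$$\psi'_v=\lambda\psi_v-j\delta_v+\beta_1\chi_\gamma+\beta_2\chi'_\gamma,\qquad j\neq0,\tag{C.1}$$

with coefficients that may depend on $\gamma$. The intervals $O$ obtained in this way have a dense union in $J$. Together with (F1), this proves part (i).

*Step 2: eliminating $x$.* For a ratio generator, $\chi_\gamma$ and $\chi'_\gamma$ are linear combinations of the components of $\omega_v$. So (C.1) already has the form (4.2).

Now let $\rho^*$ have higher rank, and fix $v\in O$. Testing (C.1) with functions supported in $(-\infty,v)$ and using (T2) shows that $\lambda$ does not depend on $x$. Let $\mathcal D_+$ consist of the functions in $\mathcal D$ supported in $(v,\infty)$. On $\mathcal D_+$, the functional $\phi=\psi'_v-\lambda\psi_v$ is free of $x$ and equals $\beta_1\chi_\gamma+\beta_2\chi'_\gamma$ for every $x\in U$.

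Suppose that $\phi\ne0$ on $\mathcal D_+$. Then $\chi_\gamma$ and $\chi'_\gamma$ are dependent on $\mathcal D_+\cap\ker\phi$, which has codimension one in $\mathcal D_+$. By (F3), the functions $\chi_{v,x}$ span at most two dimensions as $x$ ranges over some subinterval. This contradicts higher rank.

So $\beta_1\chi_\gamma+\beta_2\chi'_\gamma$ vanishes on $\mathcal D_+$. By (F1), it also vanishes on functions supported in $(-\infty,x)$, and hence on all of $\mathcal D$. Thus (C.1) has the form (4.1).

*Step 3: extension to all of $J$.* For a dense set of $v$, we have shown that $\psi'_v$ is a linear combination of $\psi_v$, $\delta_v$ and, in the ratio case, the two components of $\omega_v$. These functionals are independent for every $v\in J$. Indeed, (T2) separates $\psi_v$ from the others, $\delta_v$ is not a function, and $u/t$ is strictly increasing.

By (F2), $\psi'_v$ lies in their span for every $v\in J$, and the coefficients are smooth. This gives (4.1) and (4.2), apart from the claim that $j$ has no zeros.

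*Step 4: the jump never vanishes.* Suppose that $j(v_0)=0$, and take $f_0$ and $R$ as in Appendix B with $T(f_0)=v_0$. Since $r(v_0,\cdot)$ is smooth and injective, $\partial_xr(v_0,\cdot)\neq0$ on some open interval.

By (G1), the function $\chi_{v_0,x}$ changes sign exactly at $x$, so no two of these functions are proportional. By (F3) with $\mathcal E=\mathcal D$, the interval therefore contains a point $x_1$ at which $\chi_{v_0,x_1}$ and $\chi'_{v_0,x_1}$ are independent. By (T2) and (F1), the functionals $\psi_v,\delta_v,\chi_\gamma,\chi'_\gamma$ are then independent at $(v_0,x_1)$.

On a rectangle $O_1\times U_1\subseteq R$ around this point, we have $\partial_xr\neq0$, and (F2) provides a test family $e$ with $\delta_v[e]=1$ that is annihilated by $\psi_v,\chi_\gamma,\chi'_\gamma$. In the ratio case, the independent functionals $\chi_\gamma,\chi'_\gamma$ span the same plane as the components of $\omega_v$, so $\omega_v[e]=0$. In both cases $\psi'_v[e]=-j(v)$, and (B.1) becomes

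$$\partial_x\sigma=j(v)\,\zeta\,\partial_xA,\qquad\zeta=-\frac{\chi_\gamma[e_2]}{V^*(x,v)}.$$

Let $\eta$ be smooth with compact support in $U_1$, and put $\Sigma(v)=\int\sigma(v,x)\eta'(x)\,\mathrm dx$. The last display gives

$$\Sigma(v)=j(v)\int A\,\partial_x(\zeta\eta)\,\mathrm dx\quad\text{for almost every }v\in O_1.$$

As $A$ is bounded, $|\Sigma(v)|\le C|j(v)|$ almost everywhere near $v_0$. On the other hand, Lemma B.1 (ii) and integration by parts give

$$\Sigma(v)=\int H(f_{v,x})\,\partial_x\Big(\frac{\eta'}{\partial_xr}\Big)\mathrm dx\quad\text{for every }v\in O_1.$$

So $\Sigma$ is continuous, and therefore $\Sigma(v_0)=0$. Since $\eta$ was arbitrary, $\sigma(v_0,\cdot)$ is almost everywhere constant on $U_1$. This contradicts Lemma B.1 (i) and completes the proof. ∎
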